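# A Short Proof of the Peak Spacing Error Bound for Homogeneous Linear Vehicle Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platoon controllers are usually designed in the frequency domain, whereas collisions depend on the peak spacing error. Vegamoor, Rathinam and Darbha connected the two for strings of identical, stable linear systems with one- or two-predecessor lookup. They showed that the peak error is bounded independently of platoon length if the $\mathcal H_\infty$ gains from the predecessors sum to at most one, the initial errors are summable, and the leader's input is bounded and square integrable. We give a simpler proof: add the vehicles' equations in norm at a fixed frequency, cancel, and integrate. No intermediate $\mathcal L_2$ string stability estimate or Lyapunov equation is needed. The same argument covers any number of predecessors, needs the gain condition only frequency by frequency, and, for scalar errors, gives the best possible coefficient of the leader's input. We also give a short proof of their averaging result for one-predecessor platoons with mutually independent lossy links.

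## I. Introduction

Vehicles in a platoon follow each other closely to save road space and fuel. The gap that can safely be used depends on how a maneuver of the leader travels down the string. In Adaptive Cruise Control (ACC) and its cooperative version (CACC), each vehicle responds to one predecessor. In CACC+, it responds to two. With zero initial errors and $r$ predecessors, the spacing errors obey

$$Y_i(s)=\sum_{k=1}^{r}H_k(s)Y_{i-k}(s),$$

and a common design requirement [3] is

$$\sum_{k=1}^{r}\|H_k\|_\infty\le 1. \tag{1}$$

The case of equality matters, because constant time headway controllers have $\sum_k H_k(0)=1$.

Condition (1) does not prevent the peak error from increasing between one vehicle and the next. Nevertheless, Vegamoor, Rathinam and Darbha proved that it gives a peak bound that is uniform along the string, provided the initial errors are summable and the leader's input is bounded with finite energy. This is the main theorem of [1], stated there as Theorem 2 for $r=2$. The case $r=1$ is [1, Theorem 1] and first appeared in [2]. The extension to larger $r$ is noted in a remark in [1].

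Their proof has two stages. The first establishes $\mathcal L_2$ string stability: the $\mathcal H_\infty$ gain theorem gives a recursion for the error energies, which is solved by treating the first two followers separately and then tracking the maximum over two consecutive vehicles. The second stage returns to the dynamics and converts energy into amplitude. It uses a result of Corless, Zhu and Skelton [4], which involves a Lyapunov equation and a matrix inequality.

The closest recent argument is that of Li, Darbha and Zhou [5, Theorem 2 and Corollary 1]. They keep both stages, but carry out the second with the Cauchy–Schwarz inequality. Their result allows feedthrough and disturbances at every vehicle, and assumes one predecessor and a gain strictly below one. Karafyllis, Theodosis and Papageorgiou [6, Theorem 2] give a general form of the first stage for one-predecessor strings with gain at most one. Earlier, Klinge and Middleton [7] studied $\mathcal L_2$ and $\mathcal L_\infty$ bounds for nearest-neighbour strings with nonzero initial conditions.

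Our proof reaches the peak error without estimating the error energies. Its ingredients are not new. Viewing the string at a fixed frequency as a recursion in the vehicle index is standard, and is how Darbha, Konduri and Pagilla [3] motivate (1). Bounding a signal by the integral of the modulus of its Fourier transform is classical. The observation that joins them is that, once each vehicle's own free response is subtracted, a single integrable function dominates the transforms of all the errors.

The contributions of this paper are:

- A one-stage proof of [1, Theorems 1 and 2] for any number of predecessors, with explicit constants and a gain condition weaker than (1).
- A proof that, for scalar errors, the resulting coefficient of the leader's input cannot be reduced.
- A short proof of the remaining theorem of [1], which averages a lossy one-predecessor platoon with mutually independent links.

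Section II contains the first two. Section III contains the third and is independent of Section II.

## II. Peak Spacing Errors in a String

Number the followers $1,\dots,N$. Let $\zeta_i(t)\in\mathbb R^n$ be the error state of follower $i$, let $y_i(t)$ be its output, and let $w_0(t)$ be the leader's input. Both $y_i$ and $w_0$ may be vectors. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the corresponding signal norms. For a transfer matrix, $\|H\|_\infty=\sup_\omega\|H(j\omega)\|$.

Signals are extended by zero to $t<0$, and capital letters denote their Fourier transforms. Integrals in $\omega$ are over $\mathbb R$. We use only the basic properties of the transform of a signal $u\in\mathcal L_2$ [8, Ch. I]:

- *Convolution:* if $h\in\mathcal L_1$, then $h*u$ lies in $\mathcal L_2$ and has transform $HU$.
- *Plancherel:* $\|u\|_2^2=\frac1{2\pi}\int\|U\|^2\,d\omega$.
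- *Inversion:* if $U$ is integrable, then $u(t)=\frac1{2\pi}\int e^{j\omega t}U\,d\omega$ almost everywhere, so $\|u\|_\infty\le\frac1{2\pi}\int\|U\|\,d\omega$.

**Theorem 1.** *Suppose:*

- *the errors evolve, with $A_0$ Hurwitz, according to*
$$
\begin{aligned}
\dot\zeta_1&=A_0\zeta_1+Dw_0,\\
\dot\zeta_i&=A_0\zeta_i+\sum_{k=1}^{\min(r,i-1)}B_k\,y_{i-k}, && 2\le i\le N,\\
y_i&=C\zeta_i, && 1\le i\le N;
\end{aligned}\tag{2}
$$
- *$w_0\in\mathcal L_2$;*
- *with $G(j\omega):=C(j\omega I-A_0)^{-1}$, every $\omega\in\mathbb R$ satisfies*
$$g(\omega):=\sum_{k=1}^{r}\|G(j\omega)B_k\|\le1; \tag{3}$$
- *$\sum_{i=1}^N\|\zeta_i(0)\|\le\alpha^*$.*

*Then, for $1\le m\le N$,*

$$\|y_m\|_\infty\le M_1\alpha^*+M_2\|w_0\|_2, \tag{4}$$

*where the constants*

$$M_1=\sup_{t\ge0}\|Ce^{A_0t}\|+\frac1{2\pi}\int g\,\|G\|\,d\omega,
\qquad
M_2=\Big(\frac1{2\pi}\int\|GD\|^2\,d\omega\Big)^{1/2}$$

*are finite and do not depend on $N$.*

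*Proof.* The kernel $Ce^{A_0t}$ decays exponentially, and its transform $G$ is continuous and $O(1/|\omega|)$. Both integrands above are therefore continuous and $O(\omega^{-2})$, so $M_1$ and $M_2$ are finite.

Let $z_i(t):=y_i(t)-Ce^{A_0t}\zeta_i(0)$ for $t\ge0$. This is the convolution of the kernel with the forcing term of vehicle $i$ in (2). Hence every $y_i$ and $z_i$ in the cascade lies in $\mathcal L_2$, and for almost every $\omega$,

$$Z_1=GDW_0,\qquad Z_i=\sum_{k=1}^{\min(r,i-1)}GB_k\big(Z_{i-k}+G\zeta_{i-k}(0)\big),\quad i\ge2.$$

Take norms and add the first $m$ equations. Only vehicles $l<m$ occur on the right, each at most once with each factor $GB_k$. Thus

$$\sum_{i=1}^{m}\|Z_i\|\le\|GDW_0\|+g\sum_{l=1}^{m-1}\|Z_l\|+g\,\|G\|\,\alpha^*.$$

Since $g\le1$, the first $m-1$ terms on the left absorb the sum on the right, leaving

$$\|Z_m\|\le\|GD\|\,\|W_0\|+g\,\|G\|\,\alpha^*. \tag{5}$$

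Integrate (5), applying Cauchy–Schwarz and Plancherel to the first term. By inversion,

$$\|z_m\|_\infty\le\frac1{2\pi}\int\|Z_m\|\,d\omega\le M_2\|w_0\|_2+\frac{\alpha^*}{2\pi}\int g\,\|G\|\,d\omega.$$

Adding back $Ce^{A_0t}\zeta_m(0)$, with $\|\zeta_m(0)\|\le\alpha^*$, gives (4). ∎

**Remark 1.** Theorem 1 contains both peak bounds of [1] at full strength. For $r=1$ and $r=2$, system (2) is exactly the system of [1, Theorem 1] and [1, Theorem 2], respectively. The gain condition there is (1) with $H_k=GB_k$, which implies (3). The additive constant in [1, Theorem 2] is our $M_1\alpha^*$, and a constant that happens to vanish may be replaced by any positive number. The further assumption $w_0\in\mathcal L_\infty$ made in [1] is not needed.

**Remark 2.** Condition (3) is strictly weaker than (1) when $r=2$. For example, take

$$H_1(s)=\frac1{(s+1)^3},\qquad H_2(s)=\frac{s^2}{(s+1)^3},$$

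realized with a common pair $(A_0,C)$ in observer canonical form. Then $g(\omega)=(1+\omega^2)^{-1/2}\le1$, while $\|H_1\|_\infty=1$ and $\|H_2\|_\infty>0$. The energy recursion of [1] maximizes each gain over frequency before adding them, so it does not cover this string.

Inequality (5) also shows that, with zero initial errors, the spectrum of every follower obeys the same bound as that of the first. For scalar errors, this determines the worst case over the whole platoon.

**Corollary 1.** *Suppose that (2) and (3) hold, $A_0$ is Hurwitz, the outputs are scalar, and the initial errors are zero. Then, for every $N\ge1$,*

$$\sup_{0\ne w_0\in\mathcal L_2}\ \max_{1\le i\le N}\frac{\|y_i\|_\infty}{\|w_0\|_2}=M_2.$$

*The supremum is unchanged if $w_0$ is restricted to bounded inputs of finite duration.*

*Proof.* Theorem 1 with $\alpha^*=0$ gives the upper bound, so we may assume $M_2>0$. Let $h(t)=Ce^{A_0t}D$, which is a row vector. Choose $w_0(t)=h(T-t)^{\mathsf T}$ on $[0,T]$ and $w_0(t)=0$ afterwards. Then

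$$y_1(T)=\int_0^T\|h(t)\|^2\,dt=\|w_0\|_2^2.$$

Since $y_1$ is continuous, $\|y_1\|_\infty/\|w_0\|_2\ge\|w_0\|_2$. As $T\to\infty$, the right side tends to $\|h\|_2$, which equals $M_2$ by Plancherel. ∎

Scaling these inputs shows that, for scalar outputs, a larger additive constant in (4) cannot compensate for a smaller $M_2$.

## III. Mean Dynamics of a Lossy One-Predecessor Scheme

The remaining theorem of [1] justifies replacing the random packet receptions in a CACC platoon by their mean. Let $x_i$, $v_i=\dot x_i$ and $a_i=\dot v_i$ be the position, velocity and acceleration of vehicle $i$, where $i=0$ is the leader. The model is

$$
\begin{aligned}
\tau\dot a_0+a_0&=u_L,\\
\tau\dot a_i+a_i&=\hat w_i(t)K_aa_{i-1}-K_v(v_i-v_{i-1})-K_p(x_i-x_{i-1}+h_wv_i),\quad 1\le i\le N.
\end{aligned}\tag{6}
$$

Here $\tau>0$ is the actuation lag, $h_w$ is the time headway, and $K_a,K_v,K_p$ are constant gains. The indicator $\hat w_i(t)\in\{0,1\}$ records whether vehicle $i$ has received its predecessor's packet, and is constant on each sampling interval.

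Write (6) as $\dot{\hat X}=\hat A(t)\hat X+bu_L$. Let $\bar A$ be the matrix obtained by replacing every $\hat w_i$ with a number $\gamma$, and let $\bar X$ solve $\dot{\bar X}=\bar A\bar X+bu_L$ with $\bar X(0)=\hat X(0)$.

In [1], the identity $\mathbb E[\hat A^p]=\bar A^p$ (Theorem 3 there) is obtained from recursions for the blocks of $\hat A^p$. The mean dynamics then follow by induction over sampling intervals. A related result for losses that are independent in time is [9, Lemma 2]. We use the same triangular structure as [1], but apply it directly to the differential equation.

**Theorem 2.** *Suppose:*

- *the processes $\hat w_1,\dots,\hat w_N$ are mutually independent, with $\mathbb E[\hat w_i(t)]=\gamma$ for all $i$ and $t$;*
- *the initial state and the locally integrable input $u_L$ are deterministic.*

*Then $\mathbb E[\hat X(t)]=\bar X(t)$ and $\mathbb E[\hat A(t)^p]=\bar A^p$ for all $t\ge0$ and $p\in\mathbb N$.*

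*Proof.* By (6), $a_{i-1}(t)$ is determined by the processes $\hat w_1,\dots,\hat w_{i-1}$. It is therefore independent of $\hat w_i(t)$, and

$$\mathbb E[\hat w_i(t)a_{i-1}(t)]=\gamma\,\mathbb E[a_{i-1}(t)].$$

These are the only terms with random coefficients, so $\mathbb E[\hat A(t)\hat X(t)]=\bar A\,\mathbb E[\hat X(t)]$. Since $\hat A$ takes finitely many values, $\hat X$ has a deterministic bound on each finite interval, and we may take expectations in the integral form of (6). Thus $\mathbb E[\hat X]$ solves the initial value problem defining $\bar X$, and the two coincide.

For the second claim, freeze the indicators at their values at time $t$ and set $u_L=0$. The first claim, applied to every initial state, gives $\mathbb E[e^{s\hat A(t)}]=e^{s\bar A}$ for all $s\ge0$. The expectation is a finite sum, so we may compare coefficients of $s^p$. ∎

**Remark 3.** Each link may have arbitrary correlation in time. In particular, Theorem 2 covers mutually independent copies of a Gilbert burst-noise channel started in its stationary distribution.

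## IV. Conclusion

For the homogeneous linear string (2), the uniform peak bound of [1] follows from one cancellation at a fixed frequency and one integration. The argument is the same for any number of predecessors, and for scalar errors it gives the exact worst-case gain from the leader's input. For one-predecessor platoons with independent links, the averaging result of [1] follows because a vehicle's motion does not depend on the links behind it.

We have not revisited the time headway formulas or the simulations of [1]. The averaging argument also does not extend to lossy CACC+, where a reception indicator multiplies the receiving vehicle's own state. Peak bounds for individual realizations of a lossy platoon would be a natural subject for further work.
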